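# Critical Advantage Learning Creates the Action Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Advantage learning (AL) and its smoothed variant (SAL) protect the greedy policy from estimation errors by multiplying every action gap by a constant. This does not help where the gap is zero. We show that tabular SAL behaves differently at the boundary of its parameter range, where the advantage coefficient equals a decreasing smoothing coefficient. In every finite discounted MDP, each tie that involves a noisy action almost surely turns into a strictly positive gap. When the tied actions are noisy, the greedy policy therefore stops changing after finitely many steps and is optimal, even under adaptive exploration. The averaged values obey a central limit theorem with no uniqueness, gap or noise assumption. With high probability, the same update also solves undiscounted problems with zero-reward cycles, with no discounting and no cycle detection. The boundary is necessary. For Q-learning and every smaller advantage coefficient, noisy ties make the policy switch forever, and on a one-state undiscounted problem the learned policy is almost surely the worst one.

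## 1 Introduction

A value-based agent acts greedily with respect to noisy estimates. Its decisions are reliable only if the action gap, the margin between the best action value and the others, exceeds the noise (Farahmand 2011).

Advantage learning (Baird 1999; Bellemare et al. 2016) enlarges this margin by adding a multiple of the current advantage to the Bellman target. Gan, Zhang and Tan (2022) combined it with value smoothing. Their SAL operator has a smoothing coefficient $\omega$ and an advantage coefficient $\alpha<\omega$, and it multiplies each gap by $\omega/(\omega-\alpha)$. Experiments suggest that gap increasing reduces overestimation (Bellemare et al. 2016) and policy churn (Schaul et al. 2022).

A multiplied gap of zero is still zero, however, and ties cause three well-known difficulties.

* **The greedy policy need not converge.** This obstructs distributional control (Bellemare, Dabney and Munos 2017). The convergence theorem for categorical Q-learning assumes a unique optimal policy (Rowland et al. 2018).
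* **The maximum is biased.** At ties, the bias of Q-learning can be of the order of the square root of the step size (Zhang et al. 2024). Its central limit theorems assume a unique optimal policy or a related Lipschitz condition (Li et al. 2023; Wang 2026). Inference under ties has used other devices, such as repeated sample splitting (Luedtke and van der Laan 2016; Shi et al. 2022).
* **Without discounting, stalling ties with progress.** A policy that is greedy for the exact optimal values may never reach the goal. The convergence theorems of Tsitsiklis (1994), Yu and Bertsekas (2013) and Chang and Bansal (2026) exclude zero-reward cycles. Other methods detect and collapse them (Palasamudram et al. 2026) or use policy iteration (Xuan and Wang 2026).

We show that one choice of parameters addresses all three: take $\alpha=\omega$ and let $\omega$ decrease. The table then keeps the sum of its past errors. This sum converges and acts as a second reward function. The second reward cannot outweigh a true advantage, but it settles the ties permanently. We prove that it creates a positive gap (Theorem 3.1), that it leaves no first-order maximization bias (Theorem 3.2), and that no smaller coefficient can replace it (Theorem 3.3).

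## 2 Background

### 2.1 Notation and Basic Definition

The state space $\mathcal S$ and the action space $\mathcal A$ are finite, and $i=(s,a)$ denotes a pair. A sample of $i$ consists of a reward $R$ with $|R|\le R_{\max}$ and a successor $S'\in\mathcal S\cup\{\partial\}$. All value functions vanish at the terminal state $\partial$. We write $r$ for the mean reward, $P$ for the transition kernel on $\mathcal S$, $\gamma\in[0,1]$ for the discount and $\|\cdot\|$ for the maximum norm.

Policies to be learned are deterministic and stationary. A policy $\pi$ is *proper* if $(\gamma P^\pi)^n\to0$, which is automatic when $\gamma<1$. For proper $\pi$, a function $x$ of pairs and a function $u$ of states, put

$$N^\pi x=(I-\gamma P^\pi)^{-1}x(\cdot,\pi(\cdot)),\qquad Bu(s,a)=\gamma\sum_{s'}P(s'|s,a)u(s')-u(s).$$

Let $V^\pi=N^\pi r$, let $V^*$ be its maximum over proper policies, and let $A^*=r+BV^*$. A pair is *conserving* if $A^*(i)=0$. It is *noisy* if $\sigma^2(i):=\operatorname{Var}(R+\gamma V^*(S'))>0$.

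### 2.2 The Bellman Equation with Ties

We treat two settings. The initial table $Q_0$ is deterministic.

* **(D)** $\gamma<1$, and $Q_0$ is arbitrary.
* **(U)** $\gamma=1$, some policy is proper, no policy has a recurrent class in $\mathcal S$ with positive average reward, and $Q_0(s,a)<V^*(s)$ for all pairs.

Setting (U) allows rewards of both signs and cycles of zero mean reward.

**Fact 2.1** (classical for $\gamma<1$; Bertsekas and Tsitsiklis 1991 for $\gamma=1$). *Suppose that some policy is proper and that every improper policy has total reward $-\infty$ from some state. Then one proper policy attains $V^*$ at all states, and $\max_aA^*(s,a)=0$. The action sets may depend on the state.*

The conclusion also holds in (U): apply the fact to $r-\epsilon$ and let $\epsilon\downarrow0$. Since $V^\pi-V^*=N^\pi A^*$, the set $\Pi^*$ of optimal policies consists of the proper policies that use only conserving actions.

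Setting (U) covers every problem with nonnegative rewards and finite optimal total reward, including reachability, when $Q_0=0$. The updates below never change the table at states of value zero, so the analysis may identify those states with $\partial$. On the remaining states, an optimal stationary policy (Puterman 1994, Chapter 7) is proper, because its recurrent classes have value zero.

### 2.3 The Advantage Learning Operator and its Modifications

With $V(s)=\max_aQ(s,a)$ and $\mathcal TQ=r+\gamma PV$, the SAL operator is

$$\mathcal T_{SAL}Q=(1-\omega)Q+\omega\mathcal TQ+\alpha(Q-V).$$

Taking $\omega=1$ gives AL. Taking $\alpha=\omega=1$ gives the hard-maximum form of dynamic policy programming (Azar, Gómez and Kappen 2012).

The analyses of these methods rewrite the iterates in terms of accumulated values and accumulated errors (see also Kozuno, Uchibe and Doya 2017; Kozuno et al. 2022). We borrow that device. Those works bound the errors in order to bound the loss of the policy. Here we identify the limit of the accumulated error and show that it selects the policy.

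## 3 Methods

### 3.1 The Critical SAL Update

Fix $p\in(1/2,1)$ and $\eta\in(0,1]$, and put $\omega_k=\eta(k+1)^{-p}$ and $t_k=\sum_{j<k}\omega_j$. At step $k$, pair $i$ is updated with smoothing coefficient $\omega_k(i)$ and advantage coefficient $\beta\omega_k(i)$:

$$Q_{k+1}(i)=Q_k(i)+\omega_k(i)[R+\gamma V_k(S')-Q_k(i)]+\beta\omega_k(i)[Q_k(i)-V_k(s)].\tag{1}$$

Here $(R,S')$ is a fresh sample of $i$, and $\omega_k(i)=0$ if $i$ is not sampled. Q-learning is the case $\beta=0$, and the range of Gan et al. is $0\le\beta<1$. *Critical SAL* is the case $\beta=1$:

$$Q_{k+1}(s,a)=Q_k(s,a)+\omega_k(s,a)\,[R+\gamma V_k(S')-V_k(s)].\tag{2}$$

Let $\mathcal F_k$ be the history just before the samples of step $k$ are drawn, including the choice of pairs. We allow three sampling protocols.

* **(S) Synchronous.** All pairs are sampled independently and $\omega_k(i)=\omega_k$. Set $d_i=1$.
* **(M) Markovian.** One pair $X_k$ is sampled, with step $\omega_k$. With respect to $(\mathcal F_k)$, the sequence $(X_k)$ is an irreducible Markov chain on the pairs, with stationary law $(d_i)$.
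* **(A) Adaptive.** One pair $X_k$ is chosen in any way from the history. We require constants $n_0,p_0>0$ such that, given any history, each pair is visited in the next $n_0$ steps with probability at least $p_0$. Set $d_i=1$. As in lazy stochastic-gradient updates, a visited pair receives the smoothing that it missed. With $b_0=0$,
$$\omega_k(i)=\mathbf 1\{X_k=i\}\min\{1,b_k(i)+\omega_k\},\qquad b_{k+1}(i)=b_k(i)+\omega_k-\omega_k(i).$$

Protocol (A) includes $\varepsilon$-greedy exploration of a communicating MDP along one trajectory.

### 3.2 Convergence of the Greedy Policy

Write $G_k(i)=V_k(s)-Q_k(i)$ for the learned gap.

**Theorem 3.1 (Gap creation).** *Run critical SAL under any of the three protocols. There is an event $\mathcal G$, with $\mathbb P(\mathcal G)=1$ in (D) and $\mathbb P(\mathcal G)\ge1-C\eta^2$ in (U), on which the following hold almost surely. The constant $C$ does not depend on $\eta$.*

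1. *$\|V_k-V^*\|=O(k^{-p/2+\epsilon})$ for every $\epsilon>0$.*
2. *For all large $k$, every policy that is greedy for $Q_k$ is proper and optimal.*
3. *$G_k(i)$ has a limit $G_\infty(i)$, which is finite exactly when $i$ is conserving. If two actions at one state both have $G_\infty=0$, then neither is noisy.*

*In particular, suppose that no state has two noiseless conserving actions. Then after finitely many steps the greedy policy is unique and constant, and all other actions have gaps bounded away from zero.*

All proofs are in the Appendix. In (D), the last hypothesis can always be enforced by adding an independent fair $\pm\delta$ perturbation, of any size, to each observed reward.

To see the mechanism, let $U_k=\sum_{j<k}\omega_j(V_j-V^*)$ and define $c_k$ by

$$Q_k(i)-V^*(s)=d_i\,[\,c_k+t_kA^*+BU_k\,](i).\tag{3}$$

Maximizing over actions shows that $U_k$ performs smoothed value iteration for the reward $c_k+t_kA^*$. The growing term $t_kA^*$ removes the non-conserving actions. The term $c_k$ collects the initial error and the sampling errors, and it converges to a random vector $c$. The algorithm therefore picks, among the optimal policies, the one that is best for $c$.

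In (U), the low initialization makes $c$ negative with high probability. Stalling then has a cost in this second problem, although the value being learned is unperturbed.

**Corollary 3.1 (Reachability).** *Suppose that $\gamma=1$ and that rewards lie in $[0,1]$ and are paid only on termination. Use (S) with $Q_0=0$, and let $v$ be the smallest positive optimal value. Then*

$$\mathbb P(\mathcal G)\ge1-|\mathcal S||\mathcal A|\exp\Big(-2v^2\Big/\sum\nolimits_k\omega_k^2\Big).$$

If termination is reachable from every state, replace each terminal reward $R$ by $(1+R)/2$. This preserves the optimal proper policies and gives $v\ge1/2$. The condition $\sum_k\omega_k^2\le1/(2\log(|\mathcal S||\mathcal A|/\delta))$ then yields an exactly optimal policy with probability at least $1-\delta$. It requires no knowledge of the transition probabilities, the hitting times or the cycles.

**Corollary 3.2 (Distributional control).** *In (D), suppose that no state has two noiseless conserving actions. On the same data, run tabular categorical temporal-difference (TD) learning with step sizes $1/(\text{visit count})$, bootstrapping from the greedy action of critical SAL. Its estimates converge almost surely to the categorical fixed point of an optimal policy.*

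### 3.3 Error of the Averaged Values

On $\mathcal G$, let $\Pi_\infty$ be the set of policies that use only actions with $G_\infty=0$. Let $\pi$ be its first element in a fixed ordering. Let $\xi^*_{k+1}(i)$ be the centered sample of $R+\gamma V^*(S')$ at step $k$, and put

$$Z_n(i)=\sum_{k<n}\frac{\omega_k(i)}{d_i\omega_k}\,\xi^*_{k+1}(i),\qquad \rho(i)=\lim_n\frac1n\sum_{k<n}\Big(\frac{\omega_k(i)}{d_i\omega_k}\Big)^2.$$

The limit $\rho(i)$ equals $1$ under (S) and $1/d_i$ under (M).

**Theorem 3.2 (Central limit theorem without uniqueness).** *Under all three protocols, almost surely on $\mathcal G$,*

$$\sum_{k<n}(V_k-V^*)=N^\pi Z_n+o(\sqrt n).\tag{4}$$

*Suppose that $\rho$ exists almost surely. Then, conditionally on $\mathcal G$, the finite-dimensional distributions of $u\mapsto n^{-1/2}\sum_{k<un}(V_k-V^*)$ converge to those of $\Sigma^{1/2}W(u)$. Here*

$$\Sigma=N^\pi\operatorname{diag}(\rho\sigma^2)(N^\pi)^\top,$$

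*and $W$ is a standard Brownian motion independent of $\Sigma$.*

Under (S) and (M), $\Sigma$ is the covariance of averaged TD(0) for the policy $\pi$. Thus the maximum contributes neither bias nor variance at order $n^{-1/2}$.

**Remark 3.1.** The matrix $\Sigma$ may be random, but inference does not require knowing it. Split the first $n$ values $V_k(s)$ into $J\ge2$ equal batches. If $\Sigma(s,s)>0$ almost surely, the $t$-statistic of the batch means, centered at $V^*(s)$, converges to Student's law with $J-1$ degrees of freedom. This gives online confidence intervals in the presence of ties.

### 3.4 Necessity of the Critical Coefficient

**Theorem 3.3.** *Run (1) under (S) with any $0\le\beta<1$ and any $\eta\in(0,1]$.*

1. *Consider any discounted MDP in which some state has two noisy optimal actions. Almost surely, no policy is greedy for all large $k$.*
2. *Consider one state with $\gamma=1$ and $Q_0=0$. The action "wait" returns to the state with reward $0$. The action "go" terminates with a Bernoulli$(1/2)$ reward. Almost surely, $\lim_kV_k>V^*=1/2$, and "wait" is eventually the only greedy action.*

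**Remark 3.2.** The neighboring parameter choices fail as well, already with one state and $\gamma=0$. If $\beta>1$ and two actions have rewards $0$ and $1$, the lead of the worse action satisfies $D_{k+1}=D_k+\omega_k((\beta-1)D_k-1)$. It never shrinks when $D_0\ge1/(\beta-1)$. If $\beta=1$ but the smoothing is constant, the difference between two actions with independent fair-coin rewards is a recurrent random walk.

## 4 Conclusion

Inside its usual range, SAL rescales existing action gaps. At the critical coefficient, with decreasing smoothing, it also creates gaps between tied actions. This makes the greedy policy converge, restores the central limit theorem, and solves undiscounted problems on which Q-learning fails almost surely.

The results are tabular and asymptotic for each fixed MDP. We do not claim a bound on the time of the last policy change, or confidence intervals that are uniform over MDPs. The failure probability in (U) cannot be removed in general. If "wait" in Theorem 3.3 pays a fair $\pm1$ reward, its entry under (2) is $\sum_{j<k}\omega_jR_{j+1}$, whose limit exceeds $1/2$ with positive probability.

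## Appendix

Throughout, $\lambda_k=k^{1/2-p}$, so that $\lambda_k^2\asymp\sum_{j\ge k}\omega_j^2$. The number $\epsilon>0$ is arbitrarily small. The constants $C,C_q$ are deterministic and independent of $\eta$, while constants in almost sure $O(\cdot)$ bounds may be random. We write $\|\cdot\|_q$ for the $L^q$ norm.

### A.1 The Accumulated Error Converges

**Lemma A.1.** *For each protocol and each pair,*

$$\omega_k(i)=d_i\omega_k+m_{k+1}(i)+b_k(i)-b_{k+1}(i)+e_k(i),$$

*where $m_{k+1}(i)$ is a martingale difference and, for every $q\ge2$,*

$$|m_{k+1}(i)|\le C\omega_k,\qquad |e_k(i)|\le C(\omega_k-\omega_{k+1}),\qquad \|\omega_k(i)\|_q+\|b_k(i)\|_q\le C_q\omega_k.$$

*Proof.* Under (S), take $m=b=e=0$.

Under (M), we use the Poisson equation, as in Benveniste, Métivier and Priouret (1990). Let $K$ be the kernel of the chain and solve $h-Kh=\mathbf 1_{\{i\}}-d_i$. Take

$$b_k=\omega_kh(X_k),\qquad m_{k+1}=\omega_{k+1}[h(X_{k+1})-Kh(X_k)],\qquad e_k=(\omega_{k+1}-\omega_k)Kh(X_k).$$

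Under (A), take $m=e=0$ and let $b_k$ be the balance defined in the protocol. It suffices to bound $b_k(i)+\omega_k$. The time $\tau_k$ since the last visit to $i$ before step $k$ has uniformly geometric tails. Let $E_k$ be the event that every $\lfloor k^{1/3}\rfloor$ consecutive steps in $[k/2,k)$ contain a visit. Then $\mathbb P(E_k^c)$ decays faster than any power of $k$.

On $E_k$, for $k\ge k_0(p)$, there are more than $t_k$ visits in $[k/2,k)$. Their steps sum to at most $t_k$, so one of them is smaller than $1$ and empties the balance. Less than $1$ accrues between successive visits, so every later visit before $k$ also empties it. Hence $b_k(i)+\omega_k\le2\tau_k\omega_k$ on $E_k$. In all remaining cases, use $b_k(i)+\omega_k\le t_{k+1}\le(k+1)\omega_k/(1-p)$. ∎

By Markov's inequality, Borel–Cantelli and martingale convergence, almost surely

$$\omega_k(i)+|b_k(i)|=O(k^{\epsilon-p}),\qquad\text{and}\qquad\sum_{j<k}\omega_j(i)-d_it_k\ \text{ converges}.\tag{5}$$

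To obtain moment bounds in (U), we analyze a clipped copy of (2) run on the same data. In its TD error, $V_k$ is replaced by its clipping $\tilde V_k$ to $[-H,H]$. The constant $H$ is fixed in Section A.2. The two recursions agree as long as $\|V_k\|\le H$, and they will agree forever on $\mathcal G$. In Sections A.1–A.4, $Q_k$ denotes the clipped copy.

Put $\Delta_k=\tilde V_k-V^*$ and $U_k=\sum_{j<k}\omega_j\Delta_j$, and define $c_k$ by (3). The TD error at a sampled pair is $f_k(i)+\xi_{k+1}(i)$, where $f_k=A^*+B\Delta_k$ and $\xi_{k+1}$ is a bounded martingale difference. Define the martingale differences

$$\zeta_{k+1}(i)=[\omega_k(i)\xi_{k+1}(i)+m_{k+1}(i)f_k(i)]/d_i.$$

They satisfy $\|\zeta_{k+1}(i)\|_q\le C_q\omega_k$.

**Lemma A.2.** *We have $\mathbb E\sup_k\|c_k-c_0\|^2\le C\eta^2$. Almost surely, $c_k$ converges to a limit $c$, and*

$$c-c_k=\sum_{j\ge k}\zeta_{j+1}+o(\lambda_k),\tag{6}$$

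$$\|c_k-c_j\|\le k^{\epsilon-p}\sqrt{k-j}\quad\text{for all large }k\text{ and }k/2\le j\le k.\tag{7}$$

*Proof.* Taking increments in (3) gives

$$d_i(c_{k+1}-c_k)(i)=\omega_k(i)\xi_{k+1}(i)+(\omega_k(i)-d_i\omega_k)f_k(i).$$

By Lemma A.1, with the argument $i$ suppressed, the right side equals

$$d_i\zeta_{k+1}+(b_kf_k-b_{k+1}f_{k+1})+b_{k+1}(f_{k+1}-f_k)+e_kf_k.$$

The $f_k$ are uniformly bounded, and $\|f_{k+1}-f_k\|\le C\max_{i'}\omega_k(i')$. Therefore, for $j<k$,

$$\Big|c_k-c_j-\sum_{l=j}^{k-1}\zeta_{l+1}\Big|\le C\Big(|b_j|+|b_k|+\omega_j+\sum_{l=j}^{k-1}|b_{l+1}|\max_{i'}\omega_l(i')\Big).\tag{8}$$

Take $j=0$. Doob's inequality, the bound $\sup_kb_k^2\le\sum_kb_k^2$ and Lemma A.1 give the first claim.

The series $\sum\zeta_{l+1}$ converges almost surely. By (5), the right side of (8) is $O(j^{\epsilon-p}+\sum_{l=j}^{k-1}l^{2\epsilon-2p})$. Since $p>1/2$, this is $o(\lambda_j)$ uniformly in $k$, which proves convergence and (6). It is also $O(k^{\epsilon-p}\sqrt{k-j})$ for $k/2\le j<k$.

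In that range, Burkholder's inequality gives $\|\sum_{l=j}^{k-1}\zeta_{l+1}\|_q\le C_qk^{-p}\sqrt{k-j}$. Markov's inequality with large $q$, a union bound over $j$ and Borel–Cantelli now give (7). ∎

### A.2 The Tie-Breaking Problem

Let $\mathcal G$ be the event that $\|V_k\|\le H$ for all $k$ and, in (U), that also $\sup_{k,i}c_k(i)<0$. Define

$$F_k(u)(s)=\max_a d_{(s,a)}[c_k+t_kA^*+Bu](s,a).$$

By (3), $V_k-V^*=F_k(U_k)$. Whenever $\|V_k\|\le H$, we therefore have

$$U_{k+1}=U_k+\omega_kF_k(U_k).\tag{9}$$

The map $u\mapsto u+\omega_kF_k(u)$ is monotone, because $\omega_kd_i\le1$.

We record a consequence. Suppose that $-\bar c\le c_k\le0$ for all $k$ and that $-\bar c\le U_0\le0$. Fix $\pi^*\in\Pi^*$ and let $w=\bar cN^{\pi^*}\mathbf 1\ge\bar c\mathbf 1$. Then $F_k(0)\le0$. Using the action $\pi^*(s)$ also shows that $F_k(-w)\ge0$. By monotonicity, as long as (9) has held at all earlier steps,

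$$-w\le U_k\le0.\tag{10}$$

**Probability of $\mathcal G$ in (D).** Take $H=\max\{\|V_0\|,R_{\max}/(1-\gamma)\}$. Update (2) gives

$$Q_{k+1}(i)\le(1-\omega_k(i))V_k(s)+\omega_k(i)[R+\gamma V_k(S')],\tag{11}$$

with equality for greedy actions. By induction, $\|V_k\|\le H$ for all $k$.

**Probability of $\mathcal G$ in (U).** Here $\max_ic_0(i)=-2g_0<0$. Put $\bar c=\|c_0\|+g_0$ and $H=1+\|V^*\|+\bar c+2\|w\|$. Neither depends on $\eta$.

Suppose that $\sup_k\|c_k-c_0\|\le g_0$. If no clipping has occurred before step $k$, then (10) gives $\|F_k(U_k)\|\le\bar c+2\|w\|$, so none occurs at step $k$. Thus $\mathcal G$ holds. Lemma A.2 and Chebyshev's inequality give $\mathbb P(\mathcal G^c)\le C\eta^2$.

**The second optimization.** Define $\Psi(x)=\max_{\pi\in\Pi^*}N^\pi x$, a Lipschitz function of $x$. Let $x$ be arbitrary in (D) and strictly negative in (U). Apply Fact 2.1 to the MDP with reward $x$ and only the conserving actions. It shows that one policy attains $\Psi(x)$ at all states and that

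$$\max_{a\text{ conserving}}[x+B\Psi(x)](s,a)=0.\tag{12}$$

Every policy of maximizers in (12) is proper. Otherwise, averaging (12) over the stationary law of one of its recurrent classes would give $x$ mean zero. Consequently, these policies are exactly the $\pi\in\Pi^*$ with $N^\pi x=\Psi(x)$.

**Lemma A.3.** *Almost surely on $\mathcal G$,* $\ \|U_k-\Psi(c_k)\|+\|\Delta_k\|=O(k^{-p/2+\epsilon})$.

*Proof.* We argue along a fixed sample path. In (D), replace $(c_k,U_k)$ by $(c_k+LB\mathbf 1,\,U_k-L\mathbf 1)$ with $L$ large. This preserves (3), (7), (9) and $U_k-\Psi(c_k)$. Since $B\mathbf 1\le-(1-\gamma)$, we may assume in both settings that $-\bar c\le c_k\le-g<0$ for all $k$ and that (10) holds.

As $U_k$ is bounded and $t_k\to\infty$, only conserving actions attain the maximum in $F_k(U_k)$ for large $k$. We may therefore replace $F_k$ in (9) by the maximum $F_k^*$ over conserving actions. The resulting map is still monotone.

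Fix a large $k$ and let $\psi=\Psi(c_k)$, so that $-w\le\psi\le-g\mathbf 1$. Let $n_k=\lfloor k^{p+\epsilon}\rfloor$, where $p+\epsilon<1$. For $k-n_k\le j\le k$, (7) gives $\|c_j-c_k\|\le\delta:=k^{-p/2+2\epsilon}$. Consider the identity

$$c_j+B((1\mp\theta)\psi)=(1\mp\theta)(c_k+B\psi)\pm\theta c_k+(c_j-c_k).$$

Put $\nu=g\min_id_i/(2\|w\|)\le1/2$. For $\theta\ge2\delta/g$, the identity and (12) give

$$F_j^*((1-\theta)\psi)\le\nu\theta\psi\quad(\text{if }\theta\le1),\qquad F_j^*((1+\theta)\psi)\ge-\nu\theta\psi.$$

By monotonicity, each of the two bounds

$$U_j\le(1-\theta)\psi,\qquad U_j\ge(1+\theta)\psi$$

passes from $j$ to $j+1$ with $\theta$ replaced by $\max\{(1-\nu\omega_j)\theta,\,2\delta/g\}$. By (10), they hold at $j=k-n_k$ with $\theta=1$ and $\theta=\|w\|/g$, respectively.

The sum of $\omega_j$ over this window is of order $k^\epsilon$. Hence both values of $\theta$ have reached $2\delta/g$ by step $k$, and $\|U_k-\psi\|=O(\delta)$. Finally, (12) gives $F_k^*(\psi)=0$, so $\Delta_k=F_k^*(U_k)-F_k^*(\psi)=O(\delta)$. ∎

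### A.3 Proof of Theorem 3.1 and its Corollaries

The next lemma is a version of a familiar principle: a martingale limit has no atom when the tail of the martingale keeps fluctuating (compare Pemantle 1990).

**Lemma A.4.** *Let $Y_k$ be adapted, with $Y_k\to Y$ and $Y-Y_k=\sum_{j\ge k}z_{j+1}+o(\lambda_k)$ almost surely. Suppose that the $z_{j+1}$ are martingale differences with $\|z_{j+1}\|_4\le C\omega_j$. Then the following event has probability zero:*

$$D=\Big\{Y=0,\quad\liminf_k\lambda_k^{-2}\sum_{j\ge k}\mathbb E[z_{j+1}^2|\mathcal F_j]>0\Big\}.$$

*Proof.* The variables $T_k=\lambda_k^{-1}\sum_{j\ge k}z_{j+1}$ are bounded in $L^4$ by Burkholder's inequality, and $\mathbb E[T_k|\mathcal F_k]=0$. By Lévy's zero–one law, there are events $D_k\in\mathcal F_k$ with $\mathbf 1_{D_k}\to\mathbf 1_D$ almost surely.

Let $\chi$ denote clipping to $[-1,1]$. On $D$ we have $T_k+Y_k/\lambda_k\to0$. Hence

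$$\chi(T_k)\mathbf 1_D-\chi(-Y_k/\lambda_k)\mathbf 1_{D_k}\to0$$

almost surely and in $L^2$. The second term is $\mathcal F_k$-measurable, so it is orthogonal to $T_k$. It follows that $\mathbb E[T_k\chi(T_k)\mathbf 1_D]\to0$.

Thus $T_k\mathbf 1_{D_k}\to0$ in probability, and also in $L^2$ by the $L^4$ bound. On the other hand,

$$\mathbb E[T_k^2\mathbf 1_{D_k}]=\mathbb E\Big[\mathbf 1_{D_k}\lambda_k^{-2}\sum_{j\ge k}\mathbb E[z_{j+1}^2|\mathcal F_j]\Big].$$

Fatou's lemma forces $\mathbb P(D)=0$. ∎

*Proof of Theorem 3.1.* Section A.2 bounds $\mathbb P(\mathcal G)$, and Lemma A.3 gives part 1.

By (3) and Lemma A.3, $G_k(i)\to\infty$ for non-conserving pairs. For conserving pairs,

$$G_k(i)\to-d_i[c+B\Psi(c)](i).$$

By the discussion of (12),

$$\Pi_\infty=\{\pi\in\Pi^*:N^\pi c=\Psi(c)\}\ne\emptyset.\tag{13}$$

Every action with a positive limiting gap is eventually non-greedy, which proves part 2.

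For part 3, write $\zeta=\zeta^*+\zeta'$, where $\zeta^*_{k+1}(i)=\omega_k(i)\xi^*_{k+1}(i)/d_i$. For conserving $i$ we have $f_k(i)=B\Delta_k(i)$, so $|\zeta'_{k+1}(i)|\le C\|\Delta_k\|(\omega_k(i)+\omega_k)$. By (5) and Lemma A.3, on $\mathcal G$,

$$\mathbb E[\zeta'_{k+1}(i)^2|\mathcal F_k]=O(k^{-3p+\epsilon})\qquad(i\text{ conserving}).\tag{14}$$

Fix $\pi_1,\pi_2\in\Pi^*$ and a row $\ell$ of the matrix $N^{\pi_1}-N^{\pi_2}$. This row is supported on conserving pairs. Suppose that $\ell(i)\ne0$ for some noisy $i$. The coordinates of $\zeta^*_{j+1}$ are conditionally uncorrelated, so on $\mathcal G$,

$$\mathbb E[(\ell\zeta_{j+1})^2|\mathcal F_j]\ge\frac{\ell(i)^2\sigma^2(i)}{2d_i^2}\,\omega_j(i)^2-O(j^{-3p+\epsilon}).$$

By Cauchy–Schwarz and (5),

$$\sum_{j=k}^{2k-1}\omega_j(i)^2\ge k^{-1}\big(d_i(t_{2k}-t_k)+o(1)\big)^2\asymp\lambda_k^2.$$

The error terms over the same range sum to $o(\lambda_k^2)$. By (6), Lemma A.4 applies to $Y_k=\ell c_k$ and gives $\mathbb P(\mathcal G\cap\{\ell c=0\})=0$.

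There are finitely many such rows. In view of (13), almost surely on $\mathcal G$,

$$\text{the matrices }N^{\pi'},\ \pi'\in\Pi_\infty,\text{ have the same column at every noisy pair.}\tag{15}$$

Now let $a\ne a'$ both have zero limiting gap at $s$. Choose $\pi_1,\pi_2\in\Pi_\infty$ with $\pi_1(s)=a$ and $\pi_2(s)=a'$. The entry in row $s$ and column $(s,a)$ is at least $1$ in $N^{\pi_1}$ and is $0$ in $N^{\pi_2}$. By (15), $(s,a)$ is noiseless. The same argument applies to $(s,a')$. ∎

*Proof of Corollary 3.1.* By (11) and its equality case, $0\le V_k\le1$, so clipping never occurs. Under (S),

$$c_k(i)=-V^*(s)+\sum_{j<k}\omega_j\xi_{j+1}(i).$$

Each $\xi_{j+1}(i)$ lies conditionally in an interval of length $1$. By the maximal Azuma–Hoeffding inequality, the supremum of the sums is at least $v$ with probability at most $\exp(-2v^2/\sum_k\omega_k^2)$. A union bound over the pairs at states of positive value finishes the proof. ∎

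*Proof of Corollary 3.2.* Rowland et al. (2018, Theorem 1) prove that, for a fixed policy and Robbins–Monro steps, tabular categorical TD converges almost surely to the fixed point of the projected distributional operator.

For each time $m$ and policy $\pi'$, apply this result to the learner that uses the same data but bootstraps from $\pi'$ from time $m$ onward. There are countably many such learners. By Theorem 3.1, the actual learner almost surely coincides with one of them for which $\pi'$ is optimal. ∎

### A.4 Proof of Theorem 3.2

We work on $\mathcal G$. For conserving $i$, (14) shows that the martingale $\sum_{j\ge1}\zeta'_{j+1}(i)/\lambda_j$ has finite predictable variance, so it converges. Since $\lambda_j$ decreases, summation by parts gives $\sum_{j\ge k}\zeta'_{j+1}(i)=o(\lambda_k)$.

Let $T_k^*=\sum_{j\ge k}\zeta^*_{j+1}$, which vanishes at noiseless pairs. By (6),

$$c_k=c-T_k^*+o(\lambda_k)\quad\text{on conserving pairs}.$$

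Choose $\pi_k\in\Pi^*$ with $N^{\pi_k}c_k=\Psi(c_k)$. By continuity and (13), $\pi_k\in\Pi_\infty$ for large $k$. Then $N^{\pi_k}c=\Psi(c)$, and (15) gives $N^{\pi_k}T_k^*=N^\pi T_k^*$. Since $p<1$, the error in Lemma A.3 is $o(\lambda_k)$. Hence

$$U_k=\Psi(c)-N^\pi T_k^*+\varrho_k,\qquad\varrho_k=o(\lambda_k).$$

Take increments, divide by $\omega_k$ and sum:

$$\sum_{k<n}\Delta_k=N^\pi Z_n+\frac{\varrho_n}{\omega_{n-1}}-\frac{\varrho_0}{\omega_0}-\sum_{k=1}^{n-1}\varrho_k\Big(\frac1{\omega_k}-\frac1{\omega_{k-1}}\Big).$$

Here $\varrho_n/\omega_{n-1}=o(\sqrt n)$, and the $k$-th term of the last sum is $o(k^{-1/2})$. This proves (4).

The martingale $Z_n$ has increments bounded in $L^4$, so it satisfies the conditional Lindeberg condition. Its predictable covariance divided by $n$ tends to $\operatorname{diag}(\rho\sigma^2)$, which is finite by Fatou's lemma. Under these two conditions, the martingale central limit theorem gives stable convergence to a mixed normal law (Hall and Heyde 1980, Theorem 3.2 and Corollary 3.1).

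By the Cramér–Wold device, the finite-dimensional distributions of $n^{-1/2}Z_{\lfloor un\rfloor}$ therefore converge stably to those of $\operatorname{diag}(\rho\sigma^2)^{1/2}W'(u)$, where $W'$ is a Brownian motion independent of the data. Stable convergence persists on each event $\mathcal G\cap\{\pi=\pi'\}$. Together with (4), this proves the theorem. ∎

### A.5 Proof of Theorem 3.3

Put $\kappa=1-\beta>0$.

**Part 1.** Fix a time $m$ and a policy $\pi$. Let $Q'_m=Q_m$, and from then on run (1) with $V'_k(s)=Q'_k(s,\pi(s))$ in place of the maximum. If $\pi$ is greedy from time $m$ onward, then $Q'=Q$. There are countably many choices of $(m,\pi)$. It therefore suffices to show that almost surely $Q'_k(i)>V'_k(s)$ for some $k\ge m$ and some $i=(s,a)$.

The process $V'$ is TD(0) for $\pi$ and uses only the samples at the pairs of $\pi$. Its error obeys a linear recursion with contraction factor $1-(1-\gamma)\omega_k$ and bounded martingale noise. Hence $V'_k\to V^\pi$ almost surely and $\mathbb E\|V'_k-V^\pi\|^2=O(\omega_k)$. For $a\ne\pi(s)$,

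$$Q'_{k+1}(i)=(1-\kappa\omega_k)Q'_k(i)+\omega_k[R+\gamma V'_k(S')-\beta V'_k(s)].$$

Thus $Q'_k(i)-V'_k(s)\to(r+BV^\pi)(i)/\kappa$. If $\pi$ is not optimal, this limit is positive for some $i$, and we are done.

If $\pi$ is optimal, choose a noisy conserving pair $i$ that it does not use. Condition on $\mathcal F_m$ and on all samples at the pairs of $\pi$. Then $Q'_k(i)-V'_k(s)=\mu_k+Y_k$, where $\mu_k$ is the conditional mean and

$$Y_k=\sum_{j=m}^{k-1}\omega_j\prod_{l=j+1}^{k-1}(1-\kappa\omega_l)\,\xi_{j+1}.$$

The $\xi_{j+1}$ are conditionally independent, bounded and centered, and their variances tend to $\sigma^2(i)>0$.

The TD error bound gives $\mathbb E|\mu_k|=O(\sqrt{\omega_k})$. By Fatou's lemma, $\mu_k/\sqrt{\omega_k}$ is almost surely bounded along a subsequence determined by the conditioning. By Lindeberg's theorem, $Y_k/\sqrt{\omega_k}$ converges in law to $\mathcal N(0,\sigma^2(i)/(2\kappa))$.

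The limit superior of $Y_k/\sqrt{\omega_k}$ along that subsequence therefore exceeds any constant with positive probability. It is a tail variable, because the weight of each fixed $\xi_{j+1}$ is $o(\sqrt{\omega_k})$. By Kolmogorov's zero–one law it equals $+\infty$. Hence $\mu_k+Y_k>0$ for some $k$.

**Part 2.** Let $x_k=Q_k(\text{go})$, $y_k=Q_k(\text{wait})$ and $u_k=\kappa x_k+\beta y_k$. Then $u_k-y_k=\kappa(x_k-y_k)$, and (1) becomes

$$u_{k+1}=u_k+\kappa\omega_k(R_{k+1}-u_k),\qquad y_{k+1}=y_k+\omega_k(u_k-y_k)_+.$$

Thus $u_k\to1/2$ almost surely and $y_k$ is nondecreasing. Moreover $y_k\ge\tilde y_k$, where $\tilde y_0=0$ and $\tilde y_{k+1}=\tilde y_k+\omega_k(u_k-\tilde y_k)$. By linearity,

$$\tilde y_k-\tfrac12=\phi_k+\sum_{j\le k-2}\phi_{kj}\big(R_{j+1}-\tfrac12\big),$$

with deterministic coefficients and $\phi_{k,k-2}=\kappa\omega_{k-2}\omega_{k-1}$. Both $\phi_k$ and, for fixed $j$, $\phi_{kj}$ are $O(ke^{-\kappa t_k})$.

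With probability at least $1/4$, we have $R_{k-1}=1$ and the rest of the sum, which is symmetric, is nonnegative. Since $k^2\omega_k^2\to\infty$, the event $\{\limsup_kk^2(\tilde y_k-1/2)\ge1\}$ has probability at least $1/4$. It is a tail event, so it has probability one.

Consequently $y_m>1/2$ for some $m$. Because $y_k$ is nondecreasing and $u_k\to1/2$, eventually $u_k<y_k$, which means $x_k<y_k$. From then on, "wait" is the only greedy action and $V_k=y_k$ is a constant larger than $1/2$. ∎
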